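\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\gen}{\boldsymbol{\Lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\asto}{\overset{\text{a.s.}}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
  {\LARGE A Poisson Clock Explains Why Imputation Improves\\[4pt] Misspecified Evolutionary Distances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The mean number of mutations of a given type between two DNA sequences can be read off a fitted model, or it can be
imputed site by site. Minin, O'Brien and Seregin found the almost sure limits of both estimators when Kimura
two-parameter data are analyzed with the Jukes-Cantor model, and proved that imputation has strictly smaller
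asymptotic bias. We give a simpler proof of this result. A Poisson clock yields the difference between the two
estimators without any need to evaluate the imputed counts. Dominance then follows from the mean value theorem, with no
division into cases. The argument also bounds the fraction of the bias that imputation removes. We use the same clock
to reprove these authors' criterion for equality of the two estimators.
\end{abstract}

\section{Introduction}
We are concerned with why imputing unobserved quantities under a wrong model can be better than trusting that model
outright. \citet{OBrien2009} observed this effect in simulations of distances between molecular sequences.
\citet{Minin2009} then established it for a specific pair of models. Their main result, Theorem~2 together with
Corollary~1, gives the limits of the plug-in and imputation estimators when the model of \citet{Jukes1969} is fitted to
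data from the model of \citet{Kimura1980}, and states that the imputation limit is strictly closer to the truth.

The only earlier proof that we know is the original one. It starts from a formula that expresses conditional mutation
counts as integrals of products of matrix exponentials \citep{Ball2005,Minin2008}. The integrals are evaluated through
a commutation relation, and the resulting counts are summed and simplified. Dominance is then proved by two different
arguments, according to which of the two Kimura rates is larger. One uses concavity of the logarithm, and the other
studies the derivative of an auxiliary function. In later work, \citet{Chi2023} use explicit Jukes-Cantor conditional
counts for a different purpose, least squares estimation of phylogenies.

Our tools are classical. Running a Markov chain on a Poisson clock, or uniformization, is due to \citet{Jensen1953}, and
the description of mutation as redrawing a base at random is familiar from \citet{Felsenstein1981}. \citet{Siepel2006}
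and \citet{Hobolth2011} use uniformization to compute conditional mutation counts. Sorting endpoint-conditioned paths by
whether the clock rings zero, one, or more times is part of the sampler described by \citet{Hobolth2009}.

In this paper, we show that most of the original calculation can be avoided. First, the two estimators are averages of
one and the same function, so we subtract them before computing anything. Everything cancels except the contribution of
paths on which the clock rings exactly once. Next, we write the plug-in bias as a sum of two increments of the logarithm
that have the same sign, which settles both orderings of the rates at once. For completeness, we also prove the
remaining theorem of \citet{Minin2009}, which says when the two estimators agree. Our statements are numbered as in the
arXiv version of their paper, and all proofs are given in full in the Appendix.

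\section{Plug-in and imputation estimators}
Let $\{X_t\}$ be a stationary, irreducible continuous-time Markov chain on a finite set, with generator
$\gen=\{\lambda_{kl}\}$ and stationary distribution $\boldsymbol{\pi}$. We observe an alignment $\mathbf{y}$ whose
columns $(y_{1i},y_{2i})$, $i=1,\dots,n$, are independent copies of $(X_0,X_1)$. Given a set $\lab$ of ordered pairs of
distinct states, let $N_\lab$ count the jumps $k\to l$ with $(k,l)\in\lab$ during $[0,1]$. For any matrix $\mathbf{B}$,
let $\mathbf{B}_\lab$ be the result of setting its entries outside $\lab$ to zero. The quantity to be estimated is the
labeled distance
\[
  \mu=\E(N_\lab)=\boldsymbol{\pi}^T\gen_\lab\mathbf{1}.
\]
We fit a possibly wrong, differentiable family of irreducible generators $\gen(\bth)$,
$\bth=(\theta_1,\dots,\theta_r)$, by maximizing the log-likelihood of the second sequence given the first,
\[
  \ell(\bth)=\sum_{i=1}^n\ln\bigl\{e^{\gen(\bth)}\bigr\}_{y_{1i}y_{2i}}.
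\]
The maximizer $\hat\bth$ defines the plug-in and imputation estimators
\[
  \hat\mu^{pi}=\E_{\hat\bth}(N_\lab)
  \qquad\text{and}\qquad
  \hat\mu^{im}=\frac1n\sum_{i=1}^n\E_{\hat\bth}(N_\lab\mid X_0=y_{1i},X_1=y_{2i}).
\]
By the tower property, \textit{both are averages of} $\E_{\hat\bth}(N_\lab\mid X_0,X_1)$. The plug-in estimator averages
over the fitted distribution of a column, and the imputation estimator averages over the empirical distribution.

\section{Comparing the two estimators}

\subsection{Likelihood equations: exact agreement}
We begin with the situation in which imputation changes nothing. As in the original proof, the maximum likelihood
estimate is understood to solve the likelihood equations.

\begin{theorem}[\citealp{Minin2009}]
  \label{agree}
  Suppose that $\nabla\ell(\hat\bth)=\mathbf{0}$ and that $\gen_\lab(\hat\bth)-\hat\mu^{pi}\mathbf{I}$ is a linear
  combination of the matrices $\partial\gen/\partial\theta_1,\dots,\partial\gen/\partial\theta_r$, evaluated at
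  $\hat\bth$. Then $\hat\mu^{im}=\hat\mu^{pi}$.
\end{theorem}

Our proof keeps the original idea that $\hat\mu^{im}-\hat\mu^{pi}$ is a score, which for exponential families goes back
to \citet{Sundberg1974}. It replaces two integral formulas by the generating function of $N_\lab$
\citep[see also][]{Minin2008}, which we read off the Poisson clock. The results below do not depend on this theorem.

\subsection{Kimura data under a Jukes-Cantor fit: limits and dominance}
Now take the states to be the bases $A,G,C,T$, in this order. Let
\[
  \lab_1=\{(A,G),(G,A),(C,T),(T,C)\}
\]
and let $\lab_2$ consist of the other eight ordered pairs of distinct bases. The Kimura generator
$\gen^{\text{K2P}}(\alpha,\beta)$ assigns rate $\alpha\ge0$ to each pair in $\lab_1$ and rate $\beta>0$ to each pair in
$\lab_2$. The Jukes-Cantor generator is $\gen^{\text{JC}}(\gamma)=\gen^{\text{K2P}}(\gamma,\gamma)$. Both have the uniform
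stationary distribution. We estimate $\mu=\E(N_{\lab_1})$. Every base has exactly one partner in $\lab_1$, so
$\mu=\alpha$ under the Kimura model, and a Jukes-Cantor fit gives $\hat\mu^{pi}=\hat\gamma$.

Let $f_1$ and $f_2$ be the fractions of columns of $\mathbf{y}$ that lie in $\lab_1$ and $\lab_2$, and put
\[
  u=e^{-4\beta},\qquad v=e^{-2(\alpha+\beta)},\qquad w=\frac{u+2v}{3},\qquad \delta=\frac{u-v}{3}.
\]
Note that $u,v,w\in(0,1)$. Finally, for $\gamma>0$ and $M\sim\text{Poisson}(4\gamma)$, define
\[
  \rho(\gamma)=\Pr(M=1\mid M\ge1)=\frac{4\gamma e^{-4\gamma}}{1-e^{-4\gamma}}\in(0,1).
\]

\begin{theorem}
  \label{limits}
  Fit the Jukes-Cantor model to $\mathbf{y}$ by maximum likelihood. Whenever $0<f_1+f_2<3/4$,
  \begin{equation}
    \hat\mu^{pi}=\hat\gamma=-\frac14\ln\left[1-\frac43(f_1+f_2)\right]
    \qquad\text{and}\qquad
    \hat\mu^{im}=\hat\gamma+\rho(\hat\gamma)\,\frac{2f_1-f_2}{3}.
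    \label{finite}
  \end{equation}
  If $\mathbf{y}$ is generated by $\gen^{\text{K2P}}(\alpha,\beta)$, then almost surely this condition holds for all
  large $n$, and
  \begin{equation}
    \hat\mu^{pi}\asto\mu^{pi}_\infty=-\frac14\ln w,
    \qquad
    \hat\mu^{im}\asto\mu^{im}_\infty=\mu^{pi}_\infty+\rho(\mu^{pi}_\infty)\,\delta.
    \label{lim}
  \end{equation}
\end{theorem}

Since $\rho(\mu^{pi}_\infty)=4\mu^{pi}_\infty w/(1-w)$, the limits can be written out as
\begin{align*}
  \mu^{pi}_\infty&=\beta-\frac14\ln\left(\frac{1+2e^{2(\beta-\alpha)}}{3}\right),\\
  \mu^{im}_\infty&=\mu^{pi}_\infty\left[1+
  \frac{4\left(e^{-4\beta}+2e^{-2(\alpha+\beta)}\right)\left(e^{-4\beta}-e^{-2(\alpha+\beta)}\right)}
  {3\left(3-e^{-4\beta}-2e^{-2(\alpha+\beta)}\right)}\right].
\end{align*}
These are the limits in Theorem~2 of \citet{Minin2009}, apart from a misprint in the arXiv statement, which omits the
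coefficient 2 in the last denominator. Their own derivation, and their proof of the corollary, agree with the formula
given here.

\begin{corollary}
  \label{dominance}
  If $\alpha\ne\beta$, then $\mu^{im}_\infty$ lies strictly between $\mu^{pi}_\infty$ and $\mu$. In particular,
  \[
    |\mu^{im}_\infty-\mu|<|\mu^{pi}_\infty-\mu|.
  \]
  Moreover, the fraction of the bias that imputation removes,
  $R=(\mu^{im}_\infty-\mu^{pi}_\infty)/(\mu-\mu^{pi}_\infty)$, is at least $e^{-8\max(\alpha,\beta)}$.
\end{corollary}

The displayed inequality is Corollary~1 of \citet{Minin2009}, and the bound on $R$ is a by-product of our proof. For
example, $\alpha=0.1$ and $\beta=0.05$ give $\mu^{pi}_\infty\approx0.066$ and $\mu^{im}_\infty\approx0.089$, so about two
thirds of the bias is removed. The bound shows that $R\to1$ as the rates tend to zero, whatever their ratio. This
confirms a trend that \citet{Minin2009} illustrate in their Figure~3.

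\section{Discussion}
The proof shows why the correction has the right sign and why it is only partial. The Jukes-Cantor fit reproduces the
number of mismatched columns, but in the limit it assigns an amount $\delta$ of probability to $\lab_2$ that belongs to
$\lab_1$. The plug-in estimator is wrong by more than $|\delta|$, because the logarithm, which converts probabilities to
rates, stretches distances in $(0,1)$. Imputation moves the estimate by less than $|\delta|$, because the type of a
mismatch affects the imputed count only when the clock has rung exactly once. Hence imputation cannot overshoot.

The argument applies to a single alignment as well. Suppose that $f_1+f_2>0$ and that $\hat u=1-2f_2$ and
$\hat v=1-2f_1-f_2$ are positive. The estimate of $\alpha$ due to \citet{Kimura1980} is
$\hat\alpha=(\ln\hat u-2\ln\hat v)/4$. Using (\ref{finite}), and replacing $u,v$ by $\hat u,\hat v$ in the proof of
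Corollary~\ref{dominance}, we find that $\hat\mu^{im}$ lies between $\hat\gamma$ and $\hat\alpha$, however the data were
generated. Our cancellation does rely on the symmetry of the Jukes-Cantor model, and we make no claim of dominance for
other fitted models.

\clearpage

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{agree}]
Write $\gen=\gen(\hat\bth)$ and $\mathbf{H}=\gen_\lab-\hat\mu^{pi}\mathbf{I}$. The function
$F(\mathbf{B})=n^{-1}\sum_i\ln\{e^{\mathbf{B}}\}_{y_{1i}y_{2i}}$ is smooth near $\gen$, because $e^{\gen}$ has positive
entries. By the likelihood equations, its differential at $\gen$ vanishes on each $\partial\gen/\partial\theta_j$, and
hence on $\mathbf{H}$.

Choose $\omega$ so large that $\mathbf{K}=\mathbf{I}+\gen/\omega$ is a stochastic matrix. During $[0,1]$ the fitted chain
makes $M\sim\text{Poisson}(\omega)$ steps according to $\mathbf{K}$. Replacing $\mathbf{K}$ by
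$\mathbf{K}+z\mathbf{K}_\lab$ multiplies the weight of each path by $(1+z)^{N_\lab}$, so
\begin{align*}
  \bigl\{e^{\gen+z\mathbf{H}}\bigr\}_{kl}
  &=e^{-z\hat\mu^{pi}}\sum_{m\ge0}\frac{e^{-\omega}\omega^m}{m!}\bigl\{(\mathbf{K}+z\mathbf{K}_\lab)^m\bigr\}_{kl}\\
  &=e^{-z\hat\mu^{pi}}\,\E_{\hat\bth}\left[(1+z)^{N_\lab}\ind{X_1=l}\,\big|\,X_0=k\right].
\end{align*}
Since $N_\lab\le M$, we may differentiate under the expectation. The logarithmic derivative at $z=0$ is
$\E_{\hat\bth}(N_\lab\mid X_0=k,X_1=l)-\hat\mu^{pi}$. Averaging over the columns gives
$0=\frac{d}{dz}F(\gen+z\mathbf{H})\big|_{z=0}=\hat\mu^{im}-\hat\mu^{pi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
The Jukes-Cantor chain redraws its state uniformly from all four bases at each ring of a Poisson clock of rate $4\gamma$.
Its successive states during $[0,1]$ are therefore $Z_0,\dots,Z_M$, where the $Z_j$ are iid uniform and independent of
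$M\sim\text{Poisson}(4\gamma)$, and $N_{\lab_1}$ counts the pairs $(Z_{j-1},Z_j)$, $1\le j\le M$, that lie in $\lab_1$.

Condition on a mismatch $(X_0,X_1)=(k,l)$, $k\ne l$. This event is impossible when $M=0$ and has probability $1/16$ for
every other value of $M$, so $M$ now has the law of $M$ given $M\ge1$, whatever $k$ and $l$ are. If $M=1$, then
$N_{\lab_1}=\ind{(k,l)\in\lab_1}$. If $M=m\ge2$, then each of the $m$ pairs contains one of $Z_1,\dots,Z_{m-1}$. These are
still iid uniform, so each pair lies in $\lab_1$ with probability $1/4$. Hence
\begin{equation}
  \E_\gamma(N_{\lab_1}\mid X_0=k,X_1=l)=\rho(\gamma)\ind{(k,l)\in\lab_1}+c(\gamma),\qquad k\ne l,
  \label{onering}
\end{equation}
where $c(\gamma)$ does not depend on $(k,l)$. By symmetry, the four matches $k=l$ also share a common conditional mean.

The likelihood is binomial in the mismatch probability $\frac34(1-e^{-4\gamma})$, so the fit sets this probability equal
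to $f_1+f_2$. This is the first formula in (\ref{finite}). The fitted and empirical distributions thus give the same
weight to matches and the same weight to mismatches, while they give $\lab_1$ the weights $(f_1+f_2)/3$ and $f_1$. Average
$\E_{\hat\gamma}(N_{\lab_1}\mid X_0,X_1)$ over each distribution and subtract. By (\ref{onering}), the matches and
$c(\hat\gamma)$ cancel, leaving the second formula:
\[
  \hat\mu^{im}-\hat\mu^{pi}=\rho(\hat\gamma)\left(f_1-\frac{f_1+f_2}{3}\right).
\]

Under the Kimura model, $(f_1,f_2)\asto(p_1,p_2)$, where $p_j$ is the probability of a column in $\lab_j$. By symmetry,
the first row of $\exp\gen^{\text{K2P}}$ is $(1-p_1-p_2,\,p_1,\,p_2/2,\,p_2/2)$. The vectors $(1,1,-1,-1)^T$ and
$(1,-1,0,0)^T$ are eigenvectors of $\gen^{\text{K2P}}$ with eigenvalues $-4\beta$ and $-2(\alpha+\beta)$, which gives
Kimura's relations $1-2p_2=u$ and $1-2p_1-p_2=v$. Consequently,
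\[
  1-\frac43(f_1+f_2)\asto w\in(0,1)\qquad\text{and}\qquad\frac{2f_1-f_2}{3}\asto\delta.
\]
So (\ref{finite}) applies for all large $n$, and (\ref{lim}) follows by continuity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dominance}]
We have $4\mu=4\alpha=\ln u-2\ln v$ and $4\mu^{pi}_\infty=-\ln w$. Also $u-v=3\delta$ and $w-v=\delta$, where $\delta\ne0$
because $\alpha\ne\beta$. By the mean value theorem,
\begin{equation}
  4(\mu-\mu^{pi}_\infty)=(\ln u-\ln v)+(\ln w-\ln v)=\left(\frac3\xi+\frac1\eta\right)\delta
  \label{mvt}
\end{equation}
for some $\xi$ and $\eta$ between $u$ and $v$, and hence in $(0,1)$. Combining (\ref{mvt}) with (\ref{lim}),
\[
  R=\frac{\mu^{im}_\infty-\mu^{pi}_\infty}{\mu-\mu^{pi}_\infty}
   =\rho(\mu^{pi}_\infty)\times\frac{4}{3/\xi+1/\eta}.
\]
Both factors lie in $(0,1)$, so $0<R<1$, which proves dominance.

For the additional bound, $1-e^{-x}\le x$ gives $\rho(\mu^{pi}_\infty)\ge w$. Each factor is therefore at least
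$\min(u,v)\ge e^{-4\max(\alpha,\beta)}$.
\end{proof}

\end{document}
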